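\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hS}{\widehat{\Sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Local Rademacher Complexity for Multi-label Learning\\ under Every Singular Value Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the empirical local Rademacher complexity of every class of linear multi-label predictors defined by a monotone constraint on singular values. The formula holds for every sample, radius and weighting of the labels, and it needs no convexity. It extends to the population complexity for subgaussian features and, with a remainder of order $\sqrt{\log n}/n$, for bounded features. For the tail sum of the singular values it has a closed form, which replaces the upper bound of Xu, Liu, Tao and Xu with matching upper and lower bounds. The analysis also leads to a blockwise singular value thresholding algorithm. In a linear model with conditionally independent labels, we use this algorithm to find the minimax risk of every such class under every design.
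\end{abstract}

\section{Introduction}

A multi-label predictor decides which of $L$ labels apply to an example with $d$ features \citep{zhang2014}. Both numbers can be large compared with the sample size $n$, so labels must share information. A common way to make them do so is to use a linear predictor $W\in\R^{d\times L}$ and restrict its singular values $\lambda_j(W)$.

Rademacher complexity \citep{bartlett2002} measures what such a restriction gains. \citet{yu2014} bounded the global complexity of the trace norm ball, and \citet{mohammadigohari2026} gives a recent treatment for composed multi-task predictors. Fast rates call for the local complexity \citep{bartlett2005}. With one label, \citet{mendelson2003} found its order in terms of the eigenvalues of the features, and \citet{cortes2013} used the tail sum of these eigenvalues as a regularizer. With many labels, \citet{xu2014} proposed the bound
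\begin{equation}\label{eq:xu}
r\sqrt{\theta/n}+\frac{1}{\sqrt n}\sum_{j>\theta}\lambda_j(W),
\end{equation}
where $r$ is the radius, and inferred a rate of $\log n/n$ for exponentially decaying singular values. \citet{li2023} state related upper bounds for the trace norm ball, with the tail taken over either kernel eigenvalues or squared singular values. \citet{yousefi2018} study local complexities of convex norm balls, including Schatten balls and some lower bounds, when each task has its own independent sample. \citet{reeve2020} obtain fast rates from a small empirical risk.

These results leave open how the spectrum of the predictor interacts with that of the features. The interaction matters: we show that (\ref{eq:xu}) fails as stated, and that no decay of the singular values alone yields a dimension-free rate of $\log n/n$. The same question arises in multivariate regression. The rate $\theta(L+\operatorname{rank}X)/n$ for rank $\theta$ \citep{bunea2011,giraud2011} gives nothing when the design $X$ has rank $n$. \citet{wu2020} obtain $O(\theta L/n+n^{-c})$, with a small exponent $c$, for Gaussian features with a power law spectrum.

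In this paper, we give one formula for the local complexity under every monotone singular value constraint (Theorem \ref{the:main}). It covers the tail sum, the rank, and all Schatten norms and quasi-norms. It reduces to Mendelson's estimate when $L=1$, and to the expression in the inequality of \citet{chevet1978} for the trace norm ball without localization. To our knowledge, no two-sided estimate was known for the tail sum class under general feature spectra. We then obtain a companion formula for the minimax risk (Theorem \ref{the:minimax}), together with a convex algorithm that adapts to the unknown singular values.

\section{Global and Local Rademacher Complexities}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator (or Euclidean), Frobenius and trace norms, and $\|W\|_S^2=\tr(W^TSW)$ for $S\succeq0$. Eigenvalues and singular values are in nonincreasing order, and $m=\min(d,L)$. The matrix $P_k$ projects onto the first $k$ coordinates. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are universal except in Section \ref{sec:examples}.

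Let $(x_i,y_i)_{i\le n}$ be an i.i.d.\ sample, $\Sigma=\E[xx^T]$ and $\hS=\frac1n\sum_ix_ix_i^T$. The global Rademacher complexity of a real-valued class $\mathcal G$ is $R_n(\mathcal G)=\E\sup_{g\in\mathcal G}\frac1n\sum_i\varsigma_ig(x_i,y_i)$, with independent uniform signs $\varsigma_i$. Localization enters through the following result. A function $\psi\ge0$ is sub-root if it is nondecreasing and $\psi(r)/\sqrt r$ is nonincreasing.

\begin{theorem}[{\citealp[Theorem 3.3]{bartlett2005}}]\label{the:bbm}
Let the functions $g\in\mathcal G$ take values in $[-1,1]$ and satisfy $\operatorname{Var}g\le T(g)\le\beta\,\E g$, where $\beta\ge1$. Let $\psi$ be sub-root with fixed point $r^*$, and suppose $\psi(r)\ge\beta R_n(\{g:T(g)\le r\})$ for $r\ge r^*$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies
\[
\E g\le\frac2n\sum_ig(x_i,y_i)+C\Big(\frac{r^*}{\beta}+\frac{\beta\log(1/\delta)}{n}\Big).
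\]
\end{theorem}

For multi-label losses we fix an $L\times L$ matrix $\Gamma\succeq0$ and consider the condition
\begin{equation}\label{eq:lip}
|\ell(p,y)-\ell(p',y)|\le\|\Gamma^{1/2}(p-p')\|.
\end{equation}
The usual Lipschitz condition is $\Gamma=I$, and other choices weight or couple the labels. Let $\sigma_1,\dots,\sigma_n$ be independent and uniform on $\{-1,1\}^L$. The contraction inequality of \citet{maurer2016} states that if $f_i(W)-f_i(W')\le\|\phi_i(W)-\phi_i(W')\|$ for all $i,W,W'$, then $\E\sup_W\sum_i\varsigma_if_i(W)\le\sqrt2\,\E\sup_W\sum_i\langle\sigma_i,\phi_i(W)\rangle$. This leads to the following definition.

\begin{definition}
For $r>0$, the empirical local Rademacher complexity of $\cW\subset\R^{d\times L}$ is
\[
\widehat R_n(\cW,r)=\E_\sigma\sup\Big\{\frac1n\sum_{i=1}^n\langle\sigma_i,\Gamma^{1/2}W^Tx_i\rangle:\ W\in\cW,\ \|W\|_{\hS}^2\le r\Big\}.
\]
The population version $R_n(\cW,r)$ uses the constraint $\|W\|_\Sigma^2\le r$ and also averages over the sample.
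\end{definition}

We need one standard fact about random matrices. Call a $k\times l$ matrix $H$ \emph{subgaussian} if $\E e^{t\,a^THb}\le e^{t^2/2}$ for all real $t$ and unit vectors $a,b$. A union bound over $1/4$-nets \citep[Section 4.4]{vershynin2018} gives
\begin{equation}\label{eq:net}
\Pr(\|H\|>2t)\le9^{k+l}e^{-t^2/2}\qquad(t>0).
\end{equation}

\section{Local Rademacher Complexity for Multi-label Learning}

We first explain why (\ref{eq:xu}) has to be replaced. \citet{xu2014} assume $\|W\|\le1$ and $\|WW^T\|\le r$. If $d=L=\theta=1$, $x=1$ and $\cW=[-\sqrt r,\sqrt r]$, the complexity is of order $\sqrt{r/n}$, which exceeds $r/\sqrt n$ for small $r$. Changing $r$ to $\sqrt r$ does not give a bound under the constraint on predictions that Theorem \ref{the:bbm} calls for. Indeed, take $L=\theta=1$, $d=n$, $x_i=e_i$ and $r=1/n$. The whole unit ball is admissible and has complexity $1/\sqrt n$, whereas $\sqrt{r\theta/n}=1/n$ and the tail sum is zero. A valid bound must pay for the dependence of the maximizer's singular vectors on the signs.

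\begin{definition}
A nonempty compact set $\cW\subset\R^{d\times L}$ is a \emph{spectral class} if $W\in\cW$ and $\lambda_j(W')\le\lambda_j(W)$ for all $j$ imply $W'\in\cW$.
\end{definition}

Let $S\succeq0$ have eigenvalues $\mu_1,\dots,\mu_d$, and let $\Gamma$ have eigenvalues $\gamma_1,\dots,\gamma_L$. Put
\[
N_S(u)=\sum_{k=1}^d\min(u,\mu_k),\qquad
\bar\gamma_j=\sum_{l=1}^L\min(\gamma_j,\gamma_l),\qquad
h_j(u)=\sqrt{\bar\gamma_ju+\gamma_jN_S(u)},
\]
and
\begin{equation}\label{eq:phi}
\Phi_S(\cW,r)=\max\Big\{\sum_{j=1}^m\lambda_j(W)h_j(u_j):\ W\in\cW,\ 0\le u_j\le\mu_j,\ \sum_{j=1}^m\lambda_j(W)^2u_j\le r\Big\}.
\end{equation}
One may think of $u_j$ as the variance of the features along the $j$-th direction of the predictor. The functions $h_j$ are concave and nondecreasing, with $h_j(0)=0$ and $h_{j+1}\le h_j$. For $a\ge1$ we have $N_S(au)\le aN_S(u)$, and therefore
\begin{equation}\label{eq:scale}
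h_j(au)\le\sqrt a\,h_j(u),\qquad\Phi_S(\cW,ar)\le\sqrt a\,\Phi_S(\cW,r).
\end{equation}

\begin{theorem}\label{the:main}
For every spectral class $\cW$, every $x_1,\dots,x_n\in\R^d$, every $\Gamma\succeq0$ and every $r>0$,
\[
c\,\frac{\Phi_{\hS}(\cW,r)}{\sqrt n}\le\widehat R_n(\cW,r)\le C\,\frac{\Phi_{\hS}(\cW,r)}{\sqrt n}.
\]
\end{theorem}

The proof uses one lemma for each inequality. The first splits a predictor so that its $j$-th singular value meets only features and labels of index at least $j$.

\begin{lemma}\label{lem:peel}
Every $W\in\R^{d\times L}$ can be written as $W=\sum_{j=1}^m\sum_{i=1}^3T_{ji}$, where $T_{ji}$ has rank at most one, vanishes in its first $j-1$ rows and columns, and satisfies $\|T_{ji}\|\le\lambda_j(W)$. Moreover, for every $j_0$ and every diagonal $D\succeq0$,
\begin{equation}\label{eq:pyth}
\Big\|\sum_{j\ge j_0}\sum_iT_{ji}\Big\|_D^2=\sum_{j\ge j_0}\sum_i\|T_{ji}\|_D^2.
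\end{equation}
\end{lemma}

\begin{proof}
Set $W_1=W$, and suppose $W_j$ vanishes in its first $j-1$ rows and columns. Remove its $j$-th row and then its $j$-th column:
\[
T_{j1}=e_je_j^TW_j,\qquad T_{j2}=(W_j-T_{j1})e_je_j^T,\qquad W_j'=W_j-T_{j1}-T_{j2}.
\]
Let $v$ be a leading right singular vector of $W_j'$, with $v=0$ if $W_j'=0$. Put $T_{j3}=W_j'vv^T$ and $W_{j+1}=W_j'-T_{j3}$. Since $v$ lies in the row space of $W_j'$, both matrices vanish in their first $j$ rows and columns. In particular $W_{m+1}=0$.

Deleting rows and columns does not increase singular values, so $\lambda_s(W_{j+1})=\lambda_{s+1}(W_j')\le\lambda_{s+1}(W_j)$ for all $s$. By induction, $\|T_{ji}\|\le\|W_j\|\le\lambda_j(W)$. Each of the three removals splits every row into two orthogonal parts, which gives (\ref{eq:pyth}).
\end{proof}

The second lemma builds directions that correlate with the noise and together form a contraction. For a matrix $G$, let
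\[
\Xi=\Xi(G)=\max_{k,l\ge1}\frac{\|P_kGP_l\|}{\sqrt{k+l}}.
\]

\begin{lemma}\label{lem:lower}
Let $G$ be a random $d\times L$ matrix with $\E G_{kl}^2=1$ for all $k,l$ and $\E\Xi^3\le K$. Let $S=\diag(\mu_k)$ and $0\le u_j\le\mu_j$ for $j\le m$. There is a random matrix $A=[a_1,\dots,a_m]$ such that $\|A\|\le1$ and, for every $j$,
\[
a_j^TSa_j\le u_j,\qquad\E\langle S^{1/2}a_j,Ge_j\rangle\ge\frac{\sqrt{N_S(u_j)}}{30K}.
\]
\end{lemma}

\begin{proof}
Fractions with zero numerator are read as zero. For integers $b\ge0$ with $2^b\le d$, put
\[
I_b=\{k:2^{b-1}<k\le2^b\},\qquad t_{bj}=\min(u_j,\mu_{2^b})\,\mathbf 1\{j<2^{b+1}\},\qquad s_j=\sum_b2^bt_{bj}.
\]
For $b_0=\lfloor\log_2j\rfloor$ we have $t_{b_0j}=u_j$. Hence $N_S(u_j)\le2^{b_0+1}u_j+\sum_{b>b_0}2^bt_{bj}\le2s_j$.

Let $G_b$ be the submatrix with rows $I_b$ and columns $j\le\min(m,2^{b+1}-1)$, and denote its columns by $g_{bj}$. Then $\|g_{bj}\|^2\le\|G_b\|^2\le3\cdot2^b\,\Xi^2$. Define
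\[
A_{kj}=\frac{t_{bj}G_{kj}}{\Xi\sqrt{3\mu_ks_j}}\qquad(k\in I_b),
\]
and set the remaining rows to zero. Since $t_{bj}\le\mu_{2^b}\le\mu_k$ on $I_b$, every $z\in\R^m$ satisfies
\[
\|Az\|^2\le\sum_b\sum_j\frac{\|G_b\|^2t_{bj}^2z_j^2}{3\,\Xi^2\mu_{2^b}s_j}\le\sum_jz_j^2\sum_b\frac{2^bt_{bj}}{s_j}\le\|z\|^2.
\]
Similarly, $a_j^TSa_j\le\sum_b2^bt_{bj}^2/s_j\le u_j$. By Cauchy--Schwarz and $|I_b|\ge2^{b-1}$,
\[
\E\frac{\|g_{bj}\|^2}{\Xi}\ge\frac{(\E\|g_{bj}\|^2)^2}{\E[\|g_{bj}\|^2\,\Xi]}\ge\frac{|I_b|^2}{3\cdot2^bK}\ge\frac{2^b}{12K}.
\]
Thus $\E\langle S^{1/2}a_j,Ge_j\rangle\ge\sum_b2^bt_{bj}/(12K\sqrt{3s_j})=\sqrt{s_j}/(12\sqrt3K)$. The claim follows from $s_j\ge N_S(u_j)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:main}]
Write $S=\hS$, which we may assume is nonzero. A spectral class is invariant under rotations on both sides, so we work in eigenbases of $S$ and $\Gamma$. We delete the rows with $\mu_k=0$. This leaves a spectral class and changes neither side of the claim, since $u_j=0$ in (\ref{eq:phi}) whenever $\mu_j=0$. Let $O$ be the matrix of eigenvectors of $\Gamma$, and set
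\begin{equation}\label{eq:G}
G=\frac1{\sqrt n}\sum_iS^{-1/2}x_i(O^T\sigma_i)^T,\qquad Z(W)=\langle G,S^{1/2}W\Gamma^{1/2}\rangle.
\end{equation}
Then $\sqrt n\,\widehat R_n(\cW,r)=\E Z^*$, where $Z^*=\sup\{Z(W):W\in\cW,\|W\|_S^2\le r\}$. For unit $a,b$, the variable $a^TGb$ is a Rademacher sum whose squared coefficients add up to one. So $\E G_{kl}^2=1$ and $G$ is subgaussian. By (\ref{eq:net}), $\Pr(\Xi>2t)\le\sum_{k,l\ge1}(9e^{-t^2/2})^{k+l}$, which gives $K:=\E\Xi^3\le C$.

\emph{Upper bound.} Fix an admissible $W$ and write $\lambda_j=\lambda_j(W)$. A nonzero piece from Lemma \ref{lem:peel} has the form $T_{ji}=\lambda_jab^T$, where $\|a\|\le1$, $\|b\|=1$, and both vectors vanish in their first $j-1$ coordinates. Put $u=u_{ji}=a^TSa$. Then $0<u\le\mu_j$ and $\|T_{ji}\|_S^2=\lambda_j^2u$. Let $p_k=\min(u,\mu_k)$ and $q_l=\min(\gamma_j,\gamma_l)$, with diagonal matrices $D_p$ and $D_q$. We have
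\[
\|D_p^{-1/2}S^{1/2}a\|^2\le\frac{a^TSa}{u}+\|a\|^2\le2,\qquad\Gamma^{1/2}b=D_q^{1/2}b.
\]
Hence $Z(T_{ji})\le\sqrt2\,\lambda_j\|D_p^{1/2}GD_q^{1/2}\|$.

With $p_{d+1}=0$ we have $D_p=\sum_k(p_k-p_{k+1})P_k$, so $\|D_p^{1/2}H\|^2\le\sum_k(p_k-p_{k+1})\|P_kH\|^2$ for every $H$. Applying this on both sides, with $q_{L+1}=0$, gives
\begin{align*}
\|D_p^{1/2}GD_q^{1/2}\|^2&\le\Xi^2\sum_{k,l}(p_k-p_{k+1})(q_l-q_{l+1})(k+l)\\
&=\Xi^2\Big(q_1\sum_kp_k+p_1\sum_lq_l\Big)=\Xi^2h_j(u)^2.
\end{align*}
Set $u_{ji}=0$ for zero pieces. By (\ref{eq:pyth}), each of the three sequences $(u_{ji})_{j\le m}$ is feasible in (\ref{eq:phi}). Summing over the pieces gives $Z^*\le3\sqrt2\,\Xi\,\Phi_S(\cW,r)$.

\emph{Lower bound.} Let $(W,u)$ attain (\ref{eq:phi}), and write $\lambda_j=\lambda_j(W)$. Apply Lemma \ref{lem:lower} to $(G,S,(u_j))$ to get vectors $a_j$, and to $(G^T,\Gamma,(\gamma_j))$ to get vectors $b_j$. Define
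\[
W'=\sum_j\lambda_ja_je_j^T,\qquad W''=\sum_j\lambda_j\sqrt{u_j/\mu_j}\;e_jb_j^T.
\]
Both matrices are products of $\diag(\lambda_j)$ with contractions, so they lie in $\cW$. Both have squared $S$-norm at most $\sum_j\lambda_j^2u_j\le r$. Therefore
\[
2\,\E Z^*\ge\E Z(W')+\E Z(W'')\ge\frac1{30K}\sum_j\lambda_j\Big(\sqrt{\gamma_jN_S(u_j)}+\sqrt{\bar\gamma_ju_j}\Big)\ge\frac{\Phi_S(\cW,r)}{30K}.
\]
Using only $\E G_{kl}^2=1$ and $\E\Xi^3\le K$, we have shown that
\begin{equation}\label{eq:abstract}
\frac{\Phi_S(\cW,r)}{60K}\le\E Z^*\le3\sqrt2\,K^{1/3}\,\Phi_S(\cW,r).
\end{equation}
Since $K\le C$, the theorem follows.
\end{proof}

\subsection{The Tail Sum of the Singular Values}

For an integer $0\le\theta\le m$ and a real $0\le\tau\le m-\theta$, consider
\[
\cW_{\theta,\tau}=\Big\{W:\ \|W\|\le1,\ \sum_{j>\theta}\lambda_j(W)\le\tau\Big\}.
\]
For this class the maximization in (\ref{eq:phi}) can be carried out.

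\begin{corollary}\label{cor:tail}
Let $\Gamma=I$ and $h(u)=\sqrt{Lu+N_S(u)}$. Let $v$ be the largest number in $[0,\mu_1]$ with $\sum_{j\le\theta+\tau}\min(\mu_j,v)\le r$. Let $w$ be the maximum of $\min(\mu_{\theta+q},rq/\tau^2)$ over integers $q\in[\tau,m-\theta]$, with $w=0$ if $\tau=0$. Then
\[
\Phi_S(\cW_{\theta,\tau},r)\asymp\sum_{j\le\theta+\tau}h\big(\min(\mu_j,v)\big)+\tau\,h(w).
\]
For $S=\hS$, this is the order of $\sqrt n\,\widehat R_n(\cW_{\theta,\tau},r)$.
\end{corollary}

\begin{proof}
Here $h_j=h$ for all $j$. The first term is attained by $\lambda_j=1$ and $u_j=\min(\mu_j,v)$ for $j\le\theta+\tau$. For the second, let $q$ attain $w$, and take $\lambda_j=\tau/q$ for $j\le\theta+q$ and $u_j=w$ for $\theta<j\le\theta+q$. In both cases the other values are zero.

Conversely, take a feasible point. By (\ref{eq:scale}), $\lambda_jh(u_j)\le h(r_j)$ with $r_j=\lambda_j^2u_j$. Since $h$ is concave and nondecreasing, the maximum of $\sum_{j\le\theta+\tau}h(r_j)$ subject to $r_j\le\mu_j$ and $\sum_jr_j\le r$ occurs at $r_j=\min(\mu_j,v)$. This handles the indices $j\le\theta+\tau$, and the case $\tau=0$.

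Let $q_0$ be the number of indices $j\in(\theta,m]$ with $\mu_j>w$. The indices $j>\theta+q_0$ contribute at most $\tau h(w)$. If $q_0<\tau$, no index remains. Otherwise the definition of $w$ forces $rq_0\le\tau^2w$. From $h(u)\le h(w)(1+\sqrt{u/w})$ and Cauchy--Schwarz,
\[
\sum_{\theta<j\le\theta+q_0}\lambda_jh(u_j)\le h(w)\big(\tau+\sqrt{q_0r/w}\big)\le2\tau h(w).\qedhere
\]
\end{proof}

A weaker form is easier to compare with (\ref{eq:xu}). In (\ref{eq:phi}), use $N_S(u)\le ku+\sum_{i>k}\mu_i$ for $j\le\theta$, and $u_j\le\mu_{\theta+1}$ for $j>\theta$. For $\Gamma=I$, $\theta<m$ and every $k\ge0$, this gives
\[
\sqrt n\,\widehat R_n(\cW_{\theta,\tau},r)\lesssim\sqrt{r\theta(L+k)}+\theta\Big(\sum_{i>k}\mu_i\Big)^{1/2}+\tau\Big(L\mu_{\theta+1}+\sum_{i>\theta}\mu_i\Big)^{1/2},
\]
where $\mu_i$ are the eigenvalues of $\hS$. The tail of the predictor is thus multiplied by the tail of the features.

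The hypothesis $\|WW^T\|\le r$ of \citet{xu2014} also defines a spectral class. Under the normalization $\|x\|\le1$ and $\tr\Gamma\le1$, we have $h_j(\mu_j)^2\le\mu_j+\gamma_j\le2/j$. Theorem \ref{the:main} then gives the bound $C(\sqrt{r\theta/n}+\tau/\sqrt{(\theta+1)n})$. This corrects the exponent of $r$ in (\ref{eq:xu}) and reduces the order of its tail term by $\sqrt{\theta+1}$.

\subsection{Population Complexity and Generalization Error}

Let $n\ge2$ and $\epsilon=C_0\log(en)/n$, where $C_0$ is a sufficiently large universal constant. Put
\[
F=\max_{W\in\cW}\|W\|_F,\qquad B=\max_{W\in\cW}\|W\|_*,\qquad\Delta=B\sqrt{\epsilon\tr\Gamma/n}.
\]
The next comparison is of a kind familiar from kernel methods \citep{rudi2015}.

\begin{lemma}\label{lem:cov}
If $\|x\|\le1$, then with probability at least $1-1/n$,
\begin{equation}\label{eq:good}
\hS\preceq2\Sigma+\epsilon I,\qquad\Sigma\preceq2\hS+\epsilon I,\qquad N_{\hS}(u)+\epsilon\asymp N_\Sigma(u)+\epsilon\ \text{ for all }u\ge\epsilon.
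\end{equation}
\end{lemma}

\begin{proof}
By \citet[Lemma 1]{oliveira2010}, i.i.d.\ vectors with $\|z_i\|^2\le1/\epsilon$ and $\|\E zz^T\|\le1$ satisfy $\|\frac1n\sum_iz_iz_i^T-\E zz^T\|\le1/2$, except with probability $4n^2e^{-cn\epsilon}$. Taking $z=(\Sigma+\epsilon I)^{-1/2}x$ gives the first two claims.

On this event, $\hS+uI$ and $\Sigma+uI$ are within a factor of two in the semidefinite order for $u\ge\epsilon$. Also $N_S(u)\asymp u\tr[S(S+uI)^{-1}]$ for every $S$. With $f_u(x)=u\,x^T(\Sigma+uI)^{-1}x\in[0,1]$, it follows that $N_{\hS}(u)\asymp\frac1n\sum_if_u(x_i)$ and $N_\Sigma(u)\asymp\E f_u$. By Bernstein's inequality, these two means differ by at most $(\E f_u+\epsilon)/2$, except with probability $2e^{-cn\epsilon}$. Take a union bound over $u=2^b\epsilon$ with $0\le b\le\lceil\log_2n\rceil$. This covers all $u\ge\epsilon$, because $N(u)\le N(2u)\le2N(u)$ and $N$ is constant on $[1,\infty)$ for both matrices.
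\end{proof}

\begin{theorem}\label{the:pop}
Let $\cW$ be a spectral class, and write $\Phi=\Phi_\Sigma(\cW,r)$.
\begin{enumerate}
\item[(i)] If $n\ge L$ and $\E\cosh\langle a,x\rangle\le\exp(\kappa^2a^T\Sigma a/2)$ for all $a$, then for every $r>0$,
\[
c\kappa^{-3}\,\Phi/\sqrt n\le R_n(\cW,r)\le C\kappa\,\Phi/\sqrt n.
\]
\item[(ii)] If $\|x\|\le1$, then for every $r\ge F^2\epsilon$,
\[
c\,\Phi/\sqrt n-C\Delta\le R_n(\cW,r)\le C\,\Phi/\sqrt n+C\Delta.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Define $G$ by (\ref{eq:G}) with $S=\Sigma$, so that $\E G_{kl}^2=1$. Multiplying each $x_i$ by an independent sign does not change the law of $G$. After doing so, condition on the $n\times L$ matrix $\sigma$ with rows $\sigma_i^T$. Then $\sqrt n\,G/(\kappa\|\sigma\|)$ is subgaussian. Hence $\E\Xi^3\lesssim\kappa^3n^{-3/2}\E\|\sigma\|^3\lesssim\kappa^3$, by (\ref{eq:net}) and $L\le n$. Now apply (\ref{eq:abstract}).

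(ii) Suppose (\ref{eq:good}) holds, and let $(S,S')$ be either ordering of $(\Sigma,\hS)$. Given $(W,u')$ feasible for $\Phi_{S'}(\cW,r)$, put $u_j=\min(u_j'+\epsilon,\mu_j)$, where $\mu_j$ are the eigenvalues of $S$. Then $(W,u)$ is feasible for $\Phi_S(\cW,2r)$, and $u_j'\le2u_j+\epsilon$. Consequently,
\[
N_{S'}(u_j')\le2N_{S'}(u_j+\epsilon)\lesssim N_S(u_j+\epsilon)+\epsilon\lesssim N_S(u_j)+j\epsilon.
\]
The last step is immediate if $u_j\ge\epsilon$. Otherwise $u_j=\mu_j$, and adding $\epsilon$ changes only the terms $k<j$ of $N_S$. Since $j\gamma_j\le\bar\gamma_j\le\tr\Gamma$, we obtain $\Phi_{S'}(\cW,r)\lesssim\Phi_S(\cW,r)+\sqrt n\,\Delta$.

Also, if $W\in\cW$ and $\|W\|_S^2\le r$, then $\|W/\sqrt3\|_{S'}^2\le r$. So the average over signs in $R_n(\cW,r)$ is within a factor $\sqrt3$ of $\widehat R_n(\cW,r)$, and Theorem \ref{the:main} gives both bounds on this event. Outside it, that average lies in $[0,F\sqrt{\tr\Gamma/n}]$ by Cauchy--Schwarz. Its contribution to the expectation is at most $\Delta$.
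\end{proof}

The remainder in (ii) is necessary up to its factor $\sqrt{\log n}$. Take $\cW_{1,0}$, $\Gamma=I$, $r\ge1$, and $x$ uniform on the basis vectors with $d=L\gg n$. Then $\Phi_\Sigma\le\sqrt2$, while $\|\hS\|\ge1/n$ and Theorem \ref{the:main} give $R_n\gtrsim\sqrt L/n$.

\begin{corollary}\label{cor:erm}
Let $\|x\|\le1$ and $\|\Gamma\|\le1$. Let the loss satisfy (\ref{eq:lip}) and take values in $[0,1]$ on the spectral class $\cW$. Put $g_W=\ell(W^Tx,y)-\ell(W_*^Tx,y)$, and suppose $W_*\in\cW$ satisfies $\|W-W_*\|_\Sigma^2\le\beta\,\E g_W$ on $\cW$, with $\beta\ge1$. If $r_n>0$ satisfies $\beta\Phi_\Sigma(\cW,r_n)\le\sqrt n\,r_n$, then with probability at least $1-\delta$ every empirical risk minimizer $\widehat W$ over $\cW$ satisfies
\[
\E g_{\widehat W}\lesssim\frac{r_n+F^2\epsilon}{\beta}+\Delta+\frac{\beta\log(1/\delta)}{n}.
\]
\end{corollary}

\begin{proof}
Let $\mathcal V$ consist of the matrices $V$ for which some $W,W'\in\cW$ satisfy $\lambda_j(V)\le\lambda_{\lceil j/2\rceil}(W)+\lambda_{\lceil j/2\rceil}(W')$ for all $j$. This spectral class contains $\cW-W_*$ by Weyl's inequality. Its Frobenius and trace radii are at most $\sqrt8F$ and $4B$.

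Let $(V,u)$ be feasible for $\Phi_\Sigma(\mathcal V,r)$, and write $i=\lceil j/2\rceil$. Divide the indices $j$ into four groups, by parity and by which of $\lambda_i(W),\lambda_i(W')$ is larger. In a group where the former is larger, write $\lambda_j(V)=2s_j\lambda_i(W)$ with $0\le s_j\le1$, and set $u_i'=s_j^2u_j$, the other $u_i'$ being zero. Then $(W,u')$ is feasible, and $\lambda_j(V)h_j(u_j)\le2\lambda_i(W)h_i(u_i')$ by (\ref{eq:scale}). The other groups are symmetric. Hence $\Phi_\Sigma(\mathcal V,r)\le8\Phi_\Sigma(\cW,r)$.

Take $T(g)=\min\{\|W-W_*\|_\Sigma^2:W\in\cW,\ g_W=g\}$. By contraction and Theorem \ref{the:pop}(ii), Theorem \ref{the:bbm} applies with
\[
\psi(r)=C\beta\big(\Phi_\Sigma(\cW,r)/\sqrt n+\Delta\big)+8F^2\epsilon.
\]
By (\ref{eq:scale}), $\psi$ is sub-root and $\beta\Phi_\Sigma(\cW,r)/\sqrt n\le\sqrt{rr_n}$ for $r\ge r_n$. Thus $r^*\lesssim r_n+\beta\Delta+F^2\epsilon$. The empirical mean of $g_{\widehat W}$ is nonpositive, which completes the proof.
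\end{proof}

\section{Algorithm}

The analysis suggests that a singular direction which uses the leading $k$ features has about $L+k$ degrees of freedom. The penalty should therefore grow as the predictor reaches further into the feature spectrum. We now make this precise for the squared loss.

In this section, $\|x\|\le1$ and the labels are coded as $y\in\{-1,1\}^L$. We assume that they are independent given $x$, with $\E[y\mid x]=W_*^Tx$. Every $W_*$ with $\|W_*\|\le1$ defines such a model. The excess squared loss of $W$ is $\|W-W_*\|_\Sigma^2$, or $\|W-W_*\|_{\hS}^2$ when the design is fixed.

Let $X$ and $Y$ have rows $x_i^T$ and $y_i^T$. Write $X/\sqrt n=U\Lambda V^T$ for the singular value decomposition restricted to positive singular values. Split their indices into the blocks $J_0=[1,L]$ and $J_b=(2^{b-1}L,2^bL]$ for $b\ge1$. A subscript $b$ on a matrix now selects the rows in $J_b$. Our objective is
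\begin{equation}\label{eq:obj}
\min_W\ \frac1n\|Y-XW\|_F^2+2\sum_bt_b\big\|(\Lambda V^TW)_b\big\|_*,\qquad t_b=8\sqrt{2^bL/n}.
\end{equation}

\subsection{Optimization}

Let $\mathcal D_t$ replace each singular value $s$ of a matrix by $(s-t)_+$. It is the proximal map of $t\|\cdot\|_*$ \citep{cai2010}, and so is nonexpansive in the Frobenius norm. With $Q=U^TY/\sqrt n$, the first term of (\ref{eq:obj}) equals $\|Q-\Lambda V^TW\|_F^2$ plus a constant. The problem separates over blocks, and Algorithm \ref{alg} solves it exactly.

\begin{algorithm}[h]
\caption{Multi-label learning by blockwise singular value thresholding}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $X,Y$
\STATE Compute $X/\sqrt n=U\Lambda V^T$ and $Q=U^TY/\sqrt n$
\FOR{each nonempty block $J_b$}
\STATE $\widehat A_b=\mathcal D_{t_b}(Q_b)$
\ENDFOR
\RETURN $\widehat W=V\Lambda^{-1}\widehat A$
\end{algorithmic}
\end{algorithm}

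The ingredients have precedents. \citet{wu2020} threshold singular values on a single block of principal components, and \citet{matsuda2022} uses blockwise singular value shrinkage over Sobolev ellipsoids. What we add is a guarantee for all spectra, in terms of
\[
M_S(W)=\sum_{j=1}^m\rho_j,\qquad\rho_j=\max_{j\le k\le d}\min\Big\{\lambda_j(W)^2\mu_k,\ \frac{L+k}{n}\Big\}.
\]

\begin{theorem}\label{the:alg}
For every fixed design and every $W_*$ in the model,
\[
\E\|\widehat W-W_*\|_{\hS}^2\lesssim M_{\hS}(W_*)+\frac1n.
\]
\end{theorem}

\begin{proof}
Work in the eigenbasis of $S=\hS$ and delete the rows with $\mu_k=0$, which cannot increase $M_S(W_*)$. Then $Q=A+H$, where $A=S^{1/2}W_*$ and $\sqrt nH=U^T(Y-XW_*)$ is subgaussian by Hoeffding's lemma. The error is $\|\widehat A-A\|_F^2$.

We first derive an oracle inequality of the type in \citet{koltchinskii2011}. Let $A_b'$ have rank $q_b$, and put $H_b'=H_b-\mathcal D_{t_b}(H_b)$, so that $\|H_b'\|\le t_b$. By Weyl's inequality, $\mathcal D_{t_b}(A_b'+H_b')$ has rank at most $q_b$. Its difference from $A_b'$ has rank at most $2q_b$ and operator norm at most $2t_b$. Nonexpansiveness gives
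\[
\|\widehat A_b-A_b\|_F\le2\|A_b-A_b'\|_F+2t_b\sqrt{2q_b}+\|\mathcal D_{t_b}(H_b)\|_F.
\]
By (\ref{eq:net}), $\Pr(\|H_b\|>t_b+z/\sqrt n)\le\exp(-3\cdot2^bL-z^2/8)$ for $z\ge0$. Hence $\E\|\mathcal D_{t_b}(H_b)\|_F^2\le8L\exp(-3\cdot2^bL)/n$, and
\begin{equation}\label{eq:oracle}
\E\|\widehat A-A\|_F^2\lesssim\|A-A'\|_F^2+\sum_b\frac{2^bL}{n}q_b+\frac1n.
\end{equation}

It remains to choose $A'$. Write $\lambda_j=\lambda_j(W_*)$. Let $k_j$ be the largest $k$ with $\lambda_j^2\mu_k\ge(L+k)/n$, or zero if there is none. Decompose $W_*$ by Lemma \ref{lem:peel}, and put $W'=\sum_{j,i}P_{k_j}T_{ji}$ and $A'=S^{1/2}W'$. The sequence $k_j$ is nonincreasing, so $\{j:k_j<k\}$ is a terminal segment for each row $k$. Applying (\ref{eq:pyth}) row by row gives
\begin{equation}\label{eq:bias}
\|W_*-W'\|_S^2=\sum_{j,i}\|(I-P_{k_j})T_{ji}\|_S^2\le3\sum_j\rho_j.
\end{equation}
The inequality holds because $(I-P_{k_j})T_{ji}$ has Frobenius norm at most $\lambda_j$ and lives on rows $k\ge j$ with $k>k_j$. On these rows, $\lambda_j^2\mu_k\le\rho_j$.

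Finally, $P_{k_j}T_{ji}$ has rank at most one, vanishes if $k_j<j$, and meets only blocks that start at or before $k_j$. The values $2^bL$ of these blocks sum to $O(L+k_j)$. If $k_j\ge j$, then $(L+k_j)/n\le\rho_j$. So the middle term of (\ref{eq:oracle}) is $O(\sum_j\rho_j)$.
\end{proof}

\subsection{Optimality}

The quantity $M_S(\cW)=\max_{W\in\cW}M_S(W)$ cannot be improved by any algorithm.

\begin{theorem}\label{the:minimax}
Let $\cW\subset\{\|W\|\le1\}$ be a spectral class. For every fixed design in the unit ball,
\[
\inf_{\widetilde W}\sup_{W_*\in\cW}\E\|\widetilde W-W_*\|_{\hS}^2\asymp M_{\hS}(\cW),
\]
where the infimum is over all estimators. For every distribution of $x$ on the unit ball,
\[
M_\Sigma(\cW)\lesssim\inf_{\widetilde W}\sup_{W_*\in\cW}\E\|\widetilde W-W_*\|_\Sigma^2\lesssim M_\Sigma(\cW)+F^2\epsilon.
\]
\end{theorem}

\begin{proof}
Let $S$ be $\hS$ or $\Sigma$, as appropriate, and rotate the features so that it is diagonal.

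\emph{Upper bounds.} If $M_S(\cW)<1/n$, then $k_j<j$ for all $j$ in the preceding construction, and $W'=0$. By (\ref{eq:bias}), the zero estimator has risk at most $3M_S(\cW)$. Otherwise Theorem \ref{the:alg} settles the fixed design. For a random design, let $\widetilde W$ be a projection of $\widehat W$ onto the convex set $\{\|W\|_F\le F\}$ in the seminorm $\|\cdot\|_{\hS}$. On the event (\ref{eq:good}),
\[
\|\widetilde W-W_*\|_\Sigma^2\le2\|\widehat W-W_*\|_{\hS}^2+4F^2\epsilon,\qquad M_{\hS}(W_*)\le2M_\Sigma(W_*)+F^2\epsilon.
\]
Apply Theorem \ref{the:alg} conditionally on the design. The complementary event contributes at most $4F^2/n$.

\emph{Lower bounds.} We use Assouad's method \citep[Chapter 2]{tsybakov2009} on a large subset of a hypercube. Let $W$ attain $M_S(\cW)$, write $\lambda_j=\lambda_j(W)$, and let $k_j^*$ attain $\rho_j$. Divide the indices with $\rho_j>0$ into two groups, and assign them the sets of matrix positions
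\[
E_j=\{(j,l):l\le L\}\ \text{ if }k_j^*\le L,\qquad E_j=\{(k,j):k\le k_j^*\}\ \text{ if }k_j^*>L.
\]
Keep the group with the larger sum of the $\rho_j$. Its sets $E_j$ are disjoint and satisfy
\[
|E_j|\ge L,\qquad\rho_j\le2|E_j|/n,\qquad\rho_j\le\lambda_j^2\mu_k\ \text{ for }(k,l)\in E_j.
\]
For independent uniform signs $\omega_{kl}$, put $W^\omega_{kl}=\eta\,\omega_{kl}\sqrt{\rho_j/(|E_j|\mu_k)}$ on $E_j$, and zero elsewhere. Up to zero padding, $W^\omega$ is $\diag(\lambda_j)H$ in the first case and $H\diag(\lambda_j)$ in the second. Here $H$ is supported on the sets $E_j$, with $|H_{kl}|\le\eta|E_j|^{-1/2}$ on $E_j$.

\citet{latala2005} proved that a matrix with independent centered entries satisfies
\[
\E\|H\|\lesssim\max_k\Big(\sum_l\E H_{kl}^2\Big)^{1/2}+\max_l\Big(\sum_k\E H_{kl}^2\Big)^{1/2}+\Big(\sum_{k,l}\E H_{kl}^4\Big)^{1/4}.
\]
Each term is at most $\eta$, since $m\le L\le|E_j|$. Choose a universal $\eta\le1/5$ such that $\Omega=\{\omega:\|H\|\le1/2\}$ has probability at least $3/4$. For $\omega\in\Omega$, we have $W^\omega\in\cW$ and all label means lie in $[-1/2,1/2]$.

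The Kullback--Leibler divergence between two signs with means $a,a'$ in this interval is at most $\frac43(a-a')^2$. Suppose $\omega,\omega'\in\Omega$ differ only at $(k,l)\in E_j$. The divergence between the corresponding samples is at most $\frac43n\cdot4\eta^2\rho_j/|E_j|\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $(z-a)^2+(z+a)^2\ge2a^2$, the expected losses $\mu_k(\widetilde W_{kl}-W_{*,kl})^2$ under the two models add up to at least $\eta^2\rho_j/|E_j|$.

For each position, at least half of all $\omega$ lie in $\Omega$ together with their flip at that position. Averaging over $\omega$ and summing over positions shows that the largest risk is at least $\eta^2\sum_j\rho_j/4$, the sum being over the retained group. This is at least $\eta^2M_S(\cW)/8$.
\end{proof}

\section{Examples}\label{sec:examples}

We now evaluate the formulas analytically, with $\Gamma=I$ and $\|x\|\le1$. Minimax risks refer to the random design model of Theorem \ref{the:minimax}. Unless stated otherwise, $L\le n\le d$ and $\Sigma$ has eigenvalues $\mu_k\asymp k^{-\alpha}$ with $\alpha>1$. Constants may depend on this decay law. Then $N_\Sigma(u)\asymp u^{1-1/\alpha}$ for $1/n\lesssim u\lesssim1$.

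Let $r_n$ be the positive solution of $\Phi_\Sigma(\cW,r)=\sqrt n\,r$. For every spectrum, $M_\Sigma(\cW)\le r_n$. To see this, take $u_j=\rho_j/\lambda_j^2$ in (\ref{eq:phi}), so that $\lambda_jh(u_j)\ge\sqrt{\rho_j(L+k_j^*)}\ge\sqrt n\,\rho_j$.

\subsection{Evaluations over Different Norms}

Mendelson's argument, applied to all $L$ columns, bounds the local complexity of the unit Frobenius ball by $\sqrt{2LN_\Sigma(r)/n}$. The fixed point of this bound has order $(L/n)^{\alpha/(\alpha+1)}$.

For the unit trace norm ball $\cW_{0,1}$, Corollary \ref{cor:tail} gives $\Phi_\Sigma\asymp h(w)$ with $w=\max_{q\le L}\min(\mu_q,rq)$. For $1/n\lesssim r\lesssim1$, we have $w\asymp\min(r^{\alpha/(\alpha+1)},Lr)$. Separating the cases $r\ge L^{-\alpha-1}$ and $r<L^{-\alpha-1}$ gives
\[
\Phi_\Sigma(\cW_{0,1},r)^2\asymp Lr^{\frac{\alpha}{\alpha+1}}+(Lr)^{\frac{\alpha-1}{\alpha}},\qquad
r_n\asymp\Big(\frac Ln\Big)^{\frac{\alpha+1}{\alpha+2}}+L^{-\frac1{\alpha+1}}\Big(\frac Ln\Big)^{\frac{\alpha}{\alpha+1}}.
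\]
The first term dominates for $n\le L^{\alpha+3}$. In this range, the trace norm improves the exponent obtained from the feature eigenvalues alone.

This is also the minimax rate. Consider $q$ singular values equal to $1/q$. In the definition of $\rho_j$, take $k=q=\lceil(n/L)^{1/(\alpha+2)}\rceil$ if $n\le L^{\alpha+3}$. Otherwise take $q=L$ and $k=\lceil(n/L^2)^{1/(\alpha+1)}\rceil$. In both cases $M_\Sigma\gtrsim r_n$, and $F^2\epsilon\lesssim r_n$.

\subsection{Evaluations over Low-rank Structures}

Put $\zeta=L/n+n^{-\alpha/(\alpha+1)}$. If $\lambda_j=1$, then $\rho_j\asymp\min(j^{-\alpha},\zeta)$. For $1\le\theta\le\min(L,\zeta^{-1/\alpha})$, the minimax risk of the rank class $\cW_{\theta,0}$ therefore has order
\[
\frac{\theta L}{n}+\theta\,n^{-\frac{\alpha}{\alpha+1}}.
\]
The remainder $F^2\epsilon=\theta\epsilon$ is absorbed. In our model, this identifies the term that appears as $n^{-c}$ in the Gaussian analysis of \citet{wu2020}.

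Finally, consider the class $\lambda_j(W)\le e^{-j}$, for which \citet{xu2014} inferred the rate $\log n/n$. Under polynomial feature decay, $\rho_1\gtrsim n^{-\alpha/(\alpha+1)}$. If instead $x$ is uniform on $\lceil\sqrt n\rceil$ basis vectors, then $\rho_1\gtrsim n^{-1/2}$. So no algorithm attains $\log n/n$ uniformly over bounded features, even with one label. The rate is restored when $\mu_k\lesssim e^{-k}$. Then $\rho_j\lesssim\min\{e^{-3j},(L+\log(en))/n\}$, and summing over $j\le L$ gives a minimax risk of $O(L\log(en)/n)$.

\section{Conclusion}

We have determined the order of the local Rademacher complexity of linear multi-label predictors under every monotone singular value constraint. It depends jointly on the spectra of the predictor, the features and the label weights. A small tail sum reduces the complexity, but fast rates also require decay in the features. The decomposition behind the upper bound shows that blockwise thresholding attains the fixed design minimax rate of every spectral class in the unit operator norm ball, up to an additive $O(1/n)$ and without knowing the class. The complexity results make no assumption on the distribution of the labels. The minimax results assume conditional independence, and we leave their extension to general dependence open.

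\begin{thebibliography}{99}

\bibitem[Bartlett and Mendelson(2002)]{bartlett2002}
P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{JMLR}, 3:463--482, 2002.

\bibitem[Bartlett et~al.(2005)]{bartlett2005}
P.~L. Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33(4):1497--1537, 2005.

\bibitem[Bunea et~al.(2011)]{bunea2011}
F.~Bunea, Y.~She, and M.~H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Annals of Statistics}, 39(2):1282--1309, 2011.

\bibitem[Cai et~al.(2010)]{cai2010}
J.-F. Cai, E.~J. Cand\`es, and Z.~Shen. A singular value thresholding algorithm for matrix completion. \emph{SIAM Journal on Optimization}, 20(4):1956--1982, 2010.

\bibitem[Chevet(1978)]{chevet1978}
S.~Chevet. S\'eries de variables al\'eatoires gaussiennes \`a valeurs dans $E\hat\otimes_\varepsilon F$. \emph{S\'eminaire sur la G\'eom\'etrie des Espaces de Banach}, expos\'e 19, 1978.

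\bibitem[Cortes et~al.(2013)]{cortes2013}
C.~Cortes, M.~Kloft, and M.~Mohri. Learning kernels using local Rademacher complexity. In \emph{NIPS}, 2013.

\bibitem[Giraud(2011)]{giraud2011}
C.~Giraud. Low rank multivariate regression. \emph{Electronic Journal of Statistics}, 5:775--799, 2011.

\bibitem[Koltchinskii et~al.(2011)]{koltchinskii2011}
V.~Koltchinskii, K.~Lounici, and A.~B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Annals of Statistics}, 39(5):2302--2329, 2011.

\bibitem[Lata{\l}a(2005)]{latala2005}
R.~Lata{\l}a. Some estimates of norms of random matrices. \emph{Proceedings of the AMS}, 133(5):1273--1282, 2005.

\bibitem[Li et~al.(2023)]{li2023}
J.~Li, Y.~Liu, and W.~Wang. Semi-supervised vector-valued learning: Improved bounds and algorithms. \emph{Pattern Recognition}, 2023. arXiv:1909.04883.

\bibitem[Matsuda(2022)]{matsuda2022}
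T.~Matsuda. Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840, 2022.

\bibitem[Maurer(2016)]{maurer2016}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016.

\bibitem[Mendelson(2003)]{mendelson2003}
S.~Mendelson. On the performance of kernel classes. \emph{JMLR}, 4:759--771, 2003.

\bibitem[Mohammadigohari(2026)]{mohammadigohari2026}
M.~Mohammadigohari. Trace-norm geometry of composed multitask predictors. arXiv:2609.29520, 2026.

\bibitem[Oliveira(2010)]{oliveira2010}
R.~I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. \emph{Electronic Communications in Probability}, 15:203--212, 2010.

\bibitem[Reeve and Kab\'an(2020)]{reeve2020}
H.~W.~J. Reeve and A.~Kab\'an. Optimistic bounds for multi-output prediction. arXiv:2002.09769, 2020.

\bibitem[Rudi et~al.(2015)]{rudi2015}
A.~Rudi, R.~Camoriano, and L.~Rosasco. Less is more: Nystr\"om computational regularization. In \emph{NIPS}, 2015.

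\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wu et~al.(2020)]{wu2020}
Q.~Wu, F.~M.~F. Wong, Y.~Li, Z.~Liu, and V.~Kanade. Adaptive reduced rank regression. In \emph{NeurIPS}, 2020. arXiv:1905.11566.

\bibitem[Xu et~al.(2014)]{xu2014}
C.~Xu, T.~Liu, D.~Tao, and C.~Xu. Local Rademacher complexity for multi-label learning. arXiv:1410.6990, 2014.

\bibitem[Yousefi et~al.(2018)]{yousefi2018}
N.~Yousefi, Y.~Lei, M.~Kloft, M.~Mollaghasemi, and G.~C. Anagnostopoulos. Local Rademacher complexity-based learning guarantees for multi-task learning. \emph{JMLR}, 19, 2018.

\bibitem[Yu et~al.(2014)]{yu2014}
H.-F. Yu, P.~Jain, P.~Kar, and I.~S. Dhillon. Large-scale multi-label learning with missing labels. In \emph{ICML}, 2014.

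\bibitem[Zhang and Zhou(2014)]{zhang2014}
M.-L. Zhang and Z.-H. Zhou. A review on multi-label learning algorithms. \emph{IEEE Transactions on Knowledge and Data Engineering}, 26(8):1819--1837, 2014.

\end{thebibliography}

\end{document}
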